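# The Factor $1/\lambda$ Is Optimal for Fair Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max-min fair assignment of reviewers to conference submissions, where every paper needs $\lambda$ reviewers. The PeerReview4All algorithm of Stelmakh, Shah and Singh attains a fraction $1/\lambda$ of the optimal fairness, and its authors asked whether a polynomial-time algorithm can guarantee more. We prove that for every fixed $\lambda\ge2$ the answer is no unless $\mathrm{FPT}=\mathrm{W}[1]$, even when similarities take only three values. The Exponential Time Hypothesis further rules out time $N^{c\log\log N}$ for some $c>0$, where $N$ counts papers and reviewers. The instance-dependent guarantee of PeerReview4All is likewise optimal at every level $\kappa/\lambda$. We also give a max-flow algorithm that beats $1/\lambda$ as soon as the optimal fairness exceeds the largest similarity. Our hard instances lie exactly on this boundary.

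## 1 Introduction

Large conferences match reviewers to papers automatically, using similarity scores that estimate expertise. An assignment with a high total score can still leave some submissions without a competent reader. Stelmakh, Shah and Singh (2018) therefore proposed maximizing the summed similarity of the worst-served paper. Their main approximation theorem shows that their algorithm, PeerReview4All, attains at least $1/\lambda$ of the optimum when each paper needs $\lambda$ reviews.

With the customary $\lambda=3$, this guarantee allows a loss of two thirds of the optimum. The first open problem in their paper asks whether polynomial time permits a better worst-case factor. To our knowledge, earlier lower bounds did not exclude the factor $1/2$ for any fixed $\lambda$.

Our main contribution settles the question under standard complexity assumptions. For every fixed $\lambda\ge 2$, it is intractable to distinguish optimal fairness $1$ from optimal fairness at most $1/\lambda$. The worst-case factor thus cannot be raised by any amount.

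Second, we go beyond the worst case. The refined, instance-dependent bound for PeerReview4All is optimal at each of the levels $1/\lambda,\dots,(\lambda-1)/\lambda$. The additive guarantee of Garg et al. (2010) is optimal up to a factor $1-1/\lambda$.

Third, we give an algorithm whose guarantee is strictly better than $1/\lambda$ whenever no single reviewer supplies the optimal fairness alone.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the results, and Section 6 proves them. Section 7 lists open questions.

## 2 Related literature

**Fair reviewer assignment.** Garg et al. (2010) proved that the exact problem is NP-hard and obtained an additive approximation by rounding a linear program. Stelmakh et al. (2018) gave the multiplicative guarantee studied here. Kobren et al. (2019) combined an additive fairness guarantee with optimization of the total similarity.

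**Fair division.** Without paper loads, the problem becomes max-min allocation, also called the Santa Claus problem. Beating the factor $1/2$ for that problem is NP-hard (Bezáková and Dani, 2005). A factor $\Omega(N^{-\varepsilon})$ is achievable in polynomial time for each fixed $\varepsilon>0$ (Chakrabarty et al., 2009). Its connection to trees with large out-degrees is due to Bateni et al. (2009); see also Bamas and Rohwedder (2023). Our Lemma 1 adapts that reduction, in the form given by Bamas et al. (2026, Proposition 9).

**Recent lower bounds.** The closest work is by Azar, Panigrahi and Vardi (2026). They exclude polynomial-time polylogarithmic approximation of the Santa Claus problem under the Almost-Exponential Time Hypothesis. Their construction guesses a solution one block at a time and retains only a short label for each block, drawn from a private information retrieval scheme. Our reduction shares this outline. The labels and the soundness argument differ, because we need the full factor $\lambda$ with bundles of constant size.

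**Tools.** Our labels use a graph that splits into large induced matchings (Ruzsa and Szemerédi, 1978). It is a variant of the hypercube and grid graphs behind streaming lower bounds for matching (Goel et al., 2012; Kapralov, 2013). We also use the greedy codes of Gilbert (1952) and the amplification argument of Valiant (1984). The principle that a false claim can be defended only by another false claim comes from interactive proofs (Lund et al., 1992).

## 3 Problem setting

### 3.1 Preliminaries and notation

There are $n$ reviewers and $m$ papers, with similarities $s_{ij}\in[0,1]$, and we put $N=n+m$. An assignment $A$ is *feasible* if each paper $j$ has a set $\mathcal R_A(j)$ of exactly $\lambda$ reviewers and each reviewer has at most $\mu$ papers. We assume that a feasible assignment exists.

A nondecreasing function $f\ge0$ turns similarities into values $v_{ij}=f(s_{ij})$. We take these to be finite rationals given in the input, with extremes $v_{\min}$ and $v_{\max}$. We write $[k]=\{1,\dots,k\}$, and logarithms have base 2.

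### 3.2 Fairness objective

The fairness of an assignment and its optimum are
$$\Gamma(A)=\min_{j\in[m]}\sum_{i\in\mathcal R_A(j)}v_{ij},\qquad \Gamma^*=\max_{A\text{ feasible}}\Gamma(A).$$
Let $v^*_\kappa$ be the largest $v$ such that all papers can simultaneously receive $\kappa$ distinct reviewers of value at least $v$ within the reviewer loads. Theorem 1 of Stelmakh et al. (2018) states that PeerReview4All satisfies
$$\frac{\Gamma(A)}{\Gamma^*}\ \ge\ \rho:=\frac{\max_{\kappa\in[\lambda]}\big(\kappa v^*_\kappa+(\lambda-\kappa)v_{\min}\big)}{\min_{\kappa\in[\lambda]}\big((\kappa-1)v_{\max}+(\lambda-\kappa+1)v^*_\kappa\big)}\ \ge\ \frac1\lambda. \tag{1}$$
The algorithm of Garg et al. (2010) satisfies
$$\Gamma(A)\ge\Gamma^*-(v_{\max}-v_{\min}). \tag{2}$$

### 3.3 Complexity assumptions

We use two known facts about graphs on $\nu$ vertices.

- If a clique of size $h$ can be detected in time $g(h)\nu^{O(1)}$ for a computable $g$, then $\mathrm{FPT}=\mathrm W[1]$ (Downey and Fellows, 1995).
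- The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, 3-colorability cannot be decided in time $O(2^{\delta\nu})$ (Impagliazzo et al., 2001).

We call a task **intractable** if both of the following hold. It has no polynomial-time algorithm unless $\mathrm{FPT}=\mathrm W[1]$. Under ETH, there is $c>0$ such that it has no algorithm with running time $O(N^{c\log\log N})$. The constant $c$ may depend on fixed parameters such as $\lambda$.

## 4 Reviewer assignment algorithm

### 4.1 Algorithm

We keep the incremental max-flow idea of PeerReview4All, but give each paper $\lambda$ ranked slots and fill all slots at once. If reviewer $i$ is the $\kappa$-th best reviewer assigned to paper $j$, then that paper receives at most
$$t_{ij\kappa}=(\kappa-1)v_{\max}+(\lambda-\kappa+1)v_{ij}.$$
We use this number as the weight of placing $i$ in slot $\kappa$ of paper $j$.

> **Algorithm 1**
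>
> 1. Create a source, a sink, and a vertex for each reviewer $i$, each pair $(i,j)$, and each slot $(j,\kappa)$.
> 2. Add edges of capacity $\mu$ from the source to the reviewers. Add unit edges from each reviewer $i$ to the pairs $(i,j)$, and from each slot to the sink.
> 3. Add unit edges from pairs $(i,j)$ to slots $(j,\kappa)$ in order of decreasing $t_{ij\kappa}$, until the maximum flow equals $m\lambda$.
> 4. Take an integral maximum flow, and assign $i$ to $j$ whenever the pair $(i,j)$ carries flow.

### 4.2 Example

Suppose $\lambda=3$, $v_{\min}=0$, $v_{\max}=1$ and $\Gamma^*=3/2$. In an optimal assignment, each paper's best reviewer has value at least $1/2$, and its second best has value at least $1/4$. Algorithm 1 meets both thresholds together, and so attains at least half of the optimum.

For these parameters, (2) certifies only a third. The same can happen with (1). Take three papers with disjoint triples of reviewers of values $(\frac12,\frac12,\frac12)$, $(1,\frac14,\frac14)$ and $(1,\frac12,0)$, with all other values zero. Then $\rho=1/3$.

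## 5 Approximation guarantees

### 5.1 Max-min fairness

**Theorem 1.** *(a) Algorithm 1 runs in polynomial time and returns a feasible assignment $A$ with*
$$\Gamma(A)\ \ge\ \frac{\Gamma^*}{\lambda}+\sum_{\kappa=2}^{\lambda}\max\left\{v_{\min},\ \frac{\Gamma^*-(\kappa-1)v_{\max}}{\lambda-\kappa+1}\right\}. \tag{3}$$

*(b) Conversely, fix any $\lambda\ge2$ and $\mu\ge1$, and let $f(s)=s$. For similarities in $\{0,1/\lambda,1\}$, it is intractable to distinguish $\Gamma^*=1$ from $\Gamma^*\le1/\lambda$. In particular, it is intractable to find an assignment with $\Gamma(A)>\Gamma^*/\lambda$ on every instance with $\Gamma^*>0$.*

**Remarks.**

1. Part (b) matches the factor $1/\lambda$ in (1) exactly. With three reviewers per paper, the best polynomial-time factor is $1/3$.
2. The bound (3) exceeds $\Gamma^*/\lambda$ whenever $\Gamma^*>v_{\max}$. By part (b), the weaker promise $\Gamma^*\ge v_{\max}$ allows no improvement.
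3. The reduction is deterministic. It therefore also excludes bounded-error randomized algorithms under the randomized forms of the two assumptions.

### 5.2 Beyond worst case

The bounds (1), (2) and (3) adapt to the instance. The same reduction limits how far each can be improved.

**Corollary 1.** *Fix $\lambda\ge2$ and $\mu\ge1$, and let $f(s)=s$.*

*(a) For each $\kappa\in[\lambda-1]$, it is intractable to achieve $\Gamma(A)>(\kappa/\lambda)\Gamma^*$ on all instances with $\rho\ge\kappa/\lambda$ and $\Gamma^*>0$.*

*(b) Fix rationals $0\le v_{\min}<v_{\max}\le1$ and $T$ with $\lambda v_{\min}<T\le v_{\max}+(\lambda-1)v_{\min}$. It is intractable to exceed the bound (3) on all instances with these extreme values and $\Gamma^*=T$.*

*(c) It is intractable to achieve $\Gamma(A)>\Gamma^*-(1-1/\lambda)(v_{\max}-v_{\min})$ on all instances with $v_{\max}>v_{\min}$.*

### 5.3 Comparison to past literature

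Running Algorithm 1 alongside the two earlier algorithms and keeping the fairest output gives (1), (2) and (3) simultaneously. Section 4.2 shows that this combined guarantee can be strictly stronger than both earlier ones.

In the lower bound of Azar et al. (2026), the number of items a player needs grows with the instance. One can simulate a large demand by a tree of small demands, but the approximation loss then compounds at every level of the tree (Bamas et al., 2026, Theorem 8). Their theorem therefore does not yield Theorem 1(b). Our construction has to tolerate a solution that keeps only two of the $\lambda$ branches at *every* level.

## 6 Proofs

### 6.1 Proof of Theorem 1(a)

Take an optimal assignment, and place the reviewers of each paper in its slots in order of decreasing value. If $i$ occupies slot $(j,\kappa)$, then $\Gamma^*\le t_{ij\kappa}$. Hence the edges of weight at least $\Gamma^*$ support a flow of size $m\lambda$, and Step 3 adds no lighter edge.

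An integral flow of that size fills every slot, uses each pair at most once, and respects the reviewer loads. The reviewer $i$ in slot $(j,\kappa)$ satisfies $t_{ij\kappa}\ge\Gamma^*$, that is,
$$v_{ij}\ge\frac{\Gamma^*-(\kappa-1)v_{\max}}{\lambda-\kappa+1}.$$
Also $v_{ij}\ge v_{\min}$. Summing over $\kappa$ gives (3). The algorithm makes at most $\lambda mn+1$ max-flow computations. ∎

### 6.2 Proof of Theorem 1(b)

We pass through two intermediate problems.

For $b\ge2$, a **$b$-program** is a finite directed acyclic graph with three kinds of vertices:

- *choice vertices*, with any number of out-neighbors, possibly zero;
- *forks*, with exactly $b$ out-neighbors;
- *ends*, with no out-neighbors.

One choice vertex without incoming arcs is the root. An **$r$-run** is a subgraph that is a tree directed away from the root, in which every choice vertex has one child and every fork has $r$ children. Its leaves are ends. Since a run is a tree, different branches must reach different ends.

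A **constraint instance** has $h\ge2$ variables over $\{0,1\}^L$. For each $a<a'$ it has a relation $R_{aa'}\subseteq\{0,1\}^L\times\{0,1\}^L$, given as a table. It is satisfiable if there are $x_1,\dots,x_h$ with $(x_a,x_{a'})\in R_{aa'}$ for all $a<a'$.

The next two statements are proved in Sections 6.3 and 6.4.

**Proposition 1.** *For every $b\ge2$ there is a constant $C$ with the following property. Given a constraint instance in which $L\ge2^{Ch}$ is a power of two, one can construct a $b$-program in time $2^{CL}$. If the instance is satisfiable, the program has a $b$-run. Otherwise it has no 2-run.*

**Lemma 1.** *Fix $\lambda\ge2$, $\mu\ge1$ and $\kappa\in[\lambda-1]$, and let $b=\lambda-\kappa+1$. From a $b$-program with $V$ vertices, one can construct in polynomial time an assignment instance with $N=O(V)$ and values in $\{0,1/\lambda,1\}$ such that:*

*(i) if the program has a $b$-run, then $\Gamma^*=1$ and $\rho\ge\kappa/\lambda$;*

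*(ii) if the program has no 2-run, then $\Gamma^*\le\kappa/\lambda$.*

We show that distinguishing the outcomes (i) and (ii) is intractable for every $\kappa\in[\lambda-1]$. Theorem 1(b) is the case $\kappa=1$.

**Polynomial time.** Given a graph on $\nu$ vertices and a clique size $h\ge2$, let $L$ be the least power of two that is at least $\max\{\log\nu,2^{Ch}\}$. Encode the vertices by $L$-bit strings, and let every $R_{aa'}$ be the adjacency relation. This instance is satisfiable exactly when the graph has an $h$-clique.

The two reductions take time $2^{O(L)}\le 2^{O(2^{Ch})}\nu^{O(1)}$, where the hidden constants do not depend on $h$. A polynomial-time distinguisher would thus give $\mathrm{FPT}=\mathrm W[1]$.

**The bound under ETH.** Given a graph on $\nu$ vertices with $\nu$ large, put $h=\lfloor(\log\nu)/(2C)\rfloor$. Split the vertices into $h$ groups of size at most $\lceil\nu/h\rceil$. Let $L$ be the least power of two that is at least $2\lceil\nu/h\rceil$. Then $L\ge\sqrt\nu\ge2^{Ch}$.

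Encode the 3-colorings of each group by $L$-bit strings. Let $R_{aa'}$ contain the pairs that properly color the subgraph induced by groups $a$ and $a'$. This instance is satisfiable exactly when the graph is 3-colorable.

The construction time and $N$ are at most $2^{C'\nu/\log\nu}$ for a constant $C'$. Hence $N^{c\log\log N}\le2^{cC'\nu}$ for large $\nu$. For $c<\delta/C'$, a distinguisher with this running time contradicts ETH. ∎

### 6.3 Proof of Proposition 1

The vertices of our program are the states of a procedure with $O(L)$ bits of memory. The procedure cannot store all $h$ variables. It guesses each variable, forks over a *key*, and stores a *sketch* of $O(L/h)$ bits. Later it guesses the variables again, two at a time, to check the constraints.

Finally, it takes a *reading* from each sketch. If the new guesses agree with the original one, the reading determines the key, so different branches reach different ends. Otherwise we can force the reading into a set too small to serve even a 2-run.

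**Parameters.** The following constants depend only on $b$, as do all hidden constants in this proof. Let $Q$ be a power of two with $Q>6\log b$, and put
$$\eta=\frac1{2b^2},\qquad q=2^{2Q/\eta},\qquad e=Q\log q,\qquad K=b^e\ge q^Q .$$

Let $t$ be the power of two with $h\le t<2h$. Put $D=\log(2L)$ and $H=h(h-1)D$. Let $d$ be the least integer with $d\ge t$ and $Q^{d-1}\ge H$. For $a\in[h]$, define
$$U_a=\{0,\dots,Q-1\}^{d+h-a},\qquad M_a=|U_a|.$$
The sizes $M_a$ decrease geometrically, and
$$H\le M_a/Q,\qquad \sum_{k>a}M_k\le 2M_a/Q. \tag{4}$$

Minimality of $d$ gives $M_h\le\max\{Q^t,Q^2H\}\le Q^{2h}H$. Therefore
$$tM_1\le2h^3Q^{3h}\log(2L)\le L,$$
provided $L\ge2^{Ch}$ and $C$ is large enough. Both $tM_a$ and $L$ are powers of two, so $G_a=L/(tM_a)$ is a positive integer. Let $Z_a=[G_a]\times[t]$, so that $|Z_a|M_a=L$.

Call two words in $[q]^{U_a}$ **far** if they agree in at most $M_a/Q$ positions. Identify $[b]^D$ with the leaves of the complete $b$-ary tree of depth $D$. A **binary subtree** of that tree contains the root and exactly two children of each of its vertices at depth less than $D$.

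We need two lemmas, proved in Sections 6.5 and 6.6.

**Lemma 2 (challenges).** *For each $a$, one can construct in time $2^{O(L)}$ maps*
$$E_a:\{0,1\}^L\times Z_a\to[q]^{U_a},\qquad \zeta_a:[b]^D\to Z_a$$
*with the following property. For all $x\ne x'$, every binary subtree has a leaf $\omega$ such that $E_a(x,\zeta_a(\omega))$ and $E_a(x',\zeta_a(\omega))$ are far.*

**Lemma 3 (sketches).** *For each $a$ there are maps $\mathrm{Sk}_a$ and $\mathrm{Rd}_a$, computable in time $2^{O(L)}$, as follows. For $x\in\{0,1\}^L$ and a key $p\in\mathbb Z_K^{U_a}$, the sketch $\mathrm{Sk}_a(x,p)$ consists of $QqL/t$ elements of $\mathbb Z_K$. For $z\in Z_a$ and $w\in[q]^{U_a}$, the reading*
$$Y_a(x,p,z,w):=\mathrm{Rd}_a\big(p,\mathrm{Sk}_a(x,p),z,w\big)$$
*lies in $\mathbb Z_K^{U_a}$. For every $x$ and $z$:*

*(i) the map $p\mapsto Y_a(x,p,z,E_a(x,z))$ is injective;*

*(ii) the set*
$$W_a(x,z)=\{Y_a(x,p,z,w):\ p\in\mathbb Z_K^{U_a},\ w\text{ far from }E_a(x,z)\}$$
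*has at most $K^{3M_a/Q}$ elements.*

**The program.** The procedure maintains a transcript $\tau$, initially empty. It also holds at most one *claim* $(z_a,w_a)\in Z_a\times[q]^{U_a}$ for each variable $a$. Initially there are no claims.

> For $a=1,\dots,h$:
>
> 1. Choose $x\in\{0,1\}^L$.
> 2. Fork $eM_a$ times, storing each outcome. The outcomes are the base-$b$ digits of a key $p_a\in\mathbb Z_K^{U_a}$.
> 3. Store $\sigma_a=\mathrm{Sk}_a(x,p_a)$ and erase $x$.
>
> For each pair $a<a'$, in a fixed order:
>
> 4. Choose $(x'_a,x'_{a'})\in R_{aa'}$ such that $E_k(x'_k,z_k)=w_k$ for each $k\in\{a,a'\}$ that already has a claim.
> 5. For $k=a$ and then $k=a'$, fork $D$ times, appending each outcome to $\tau$. If these outcomes form $\omega\in[b]^D$, set the claim of $k$ to $z_k=\zeta_k(\omega)$ and $w_k=E_k(x'_k,z_k)$.
> 6. Erase $x'_a$ and $x'_{a'}$.
>
> Finally:
>
> 7. Move to the end $(\tau,y_1,\dots,y_h)$, where $y_a=\mathrm{Rd}_a(p_a,\sigma_a,z_a,w_a)$.

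An end consists only of the tuple in Step 7. Every other vertex is a reachable state, consisting of a step counter and the memory contents. A deterministic step is a choice vertex with one out-neighbor. If Step 4 has no admissible pair, its choice vertex has no out-neighbor.

The final transcript lies in $[b]^H$. Every variable has a claim by then, and its final index $z_a$ is a function $z_a(\tau)$ of the transcript.

**Size.** The sketches contain $hQqL/t\le QqL$ symbols in total. The keys contain $\sum_aM_a\le2M_1\le L$ symbols, and so do the words $w_a$. The transcript has at most $H\le L$ symbols and determines the current indices $z_a$. All these alphabets have constant size, and at most two $L$-bit guesses are stored at any time.

A state therefore has $O(L)$ bits, and the program can be built in time $2^{O(L)}$. We enlarge $C$ to cover this bound.

**Satisfiable instances.** Fix a solution $x_1,\dots,x_h$. Use its values in Steps 1 and 4, and follow all outcomes of every fork. Step 4 is always admissible, because every claim was computed from the same solution.

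A vertex other than an end records the step counter and all fork outcomes so far. Different partial executions thus reach different vertices before Step 7. An end records $\tau$ and the readings
$$y_a=Y_a\big(x_a,p_a,z_a(\tau),E_a(x_a,z_a(\tau))\big).$$
By Lemma 3(i), these determine all the keys. Different executions therefore reach different ends as well, and together they form a $b$-run.

**Unsatisfiable instances.** Suppose the instance is unsatisfiable and a 2-run exists. We follow one path from the root of the run and derive a contradiction.

*Choosing the keys.* Suppose our path has fixed $x_1,p_1,\dots,x_{a-1},p_{a-1}$. Let $x_a$ be the value that the run now chooses in Step 1. Define $B_a$ as the set of ends $(\tau,y_1,\dots,y_h)$ satisfying
$$y_k=Y_k\big(x_k,p_k,z_k(\tau),E_k(x_k,z_k(\tau))\big)\ \text{ for all }k<a,\qquad y_a\in W_a(x_a,z_a(\tau)). \tag{5}$$
This set does not depend on $p_a$ or on anything chosen later.

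Given $\tau$, condition (5) fixes $y_1,\dots,y_{a-1}$. Lemma 3(ii), the bounds (4), and $b\le K$ give
$$|B_a|\le b^H\,K^{3M_a/Q}\prod_{k>a}K^{M_k}\le K^{6M_a/Q}=2^{eM_a(6\log b)/Q}<2^{eM_a}.$$

The run has exactly $2^{eM_a}$ continuations through the forks of Step 2. The subtrees below these continuations are vertex-disjoint, so one of them contains no end in $B_a$. We follow that continuation, which fixes $p_a$.

After all $h$ rounds, no end of the run below our position belongs to $B_1\cup\dots\cup B_h$.

*Choosing the challenges.* Call a claim $(z_k,w_k)$ *exact* if $w_k=E_k(x_k,z_k)$, and *far* if these two words are far. We continue the path so that every claim is of one of these two kinds.

If the run chooses $x'_k=x_k$ in Step 4, the new claim is exact whichever way we pass the forks of Step 5. If it chooses $x'_k\ne x_k$, its continuations through the $D$ forks for $k$ form a binary subtree. By Lemma 2, we can follow one that makes the new claim far.

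A far claim is not satisfied by $x_k$. Once $k$ has a far claim, Step 4 forces $x'_k\ne x_k$ at the next visit to $k$, and we again make its claim far. So the claim of $k$ stays far until the end.

*The contradiction.* Since the instance is unsatisfiable, $(x_a,x_{a'})\notin R_{aa'}$ for some pair. When that pair is processed, at least one new guess differs from the original. Thus at least one final claim is far.

Let $a$ now be the least index with a far final claim. The claims of all $k<a$ are exact, and $y_a\in W_a(x_a,z_a(\tau))$. The end of our path satisfies (5), so it lies in $B_a$. This contradicts the choice of $p_a$. ∎

### 6.4 Proof of Lemma 1

Create a *vertex paper* for each vertex that is not an end, and a *vertex reviewer* for each vertex other than the root. Values not listed below are zero.

- If a vertex has both a paper and a reviewer, this pair has value 1.
- For an arc $u\to u'$, reviewer $u'$ has value 1 for paper $u$ if $u$ is a choice vertex, and value $1/\lambda$ if $u$ is a fork.
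- For each vertex reviewer, add $\mu-1$ *filler papers* for which that reviewer has value 1.
- For each vertex paper and filler paper, add $\lambda$ private reviewers. Exactly $\kappa-1$ of them have value $1/\lambda$ for that paper.
- Add one *extra paper* with $\lambda$ private reviewers, each of value $1/\lambda$.

The private reviewers make the instance feasible. The extra paper ensures that $\Gamma^*\le1$ and $v_1^*\le1/\lambda$.

**Part (i).** Give each vertex paper in the $b$-run the reviewers of its children. Give every other vertex paper its own vertex reviewer, and every filler paper its reviewer of value 1. Complete each paper's set with its best private reviewers.

Each vertex reviewer serves $\mu-1$ fillers and at most one vertex paper, so the assignment is feasible. A fork in the run receives $b+\kappa-1=\lambda$ reviewers of value $1/\lambda$. The extra paper also receives $\lambda$ such reviewers. Every other paper receives a reviewer of value 1. Hence $\Gamma^*=1$.

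Each paper also has at least $\kappa$ reviewers of value at least $1/\lambda$. The numerator in (1) is therefore at least $\kappa/\lambda$, while the denominator is at most $\lambda v_1^*\le1$. This gives $\rho\ge\kappa/\lambda$.

**Part (ii).** Suppose $\Gamma(A)>\kappa/\lambda$. Every vertex paper and filler paper must receive more than $1/\lambda$ from vertex reviewers. In particular, each filler uses its reviewer of value 1. So each vertex reviewer serves at most one vertex paper.

Grow a tree from the root, keeping the invariant that the reviewer of each child is assigned to the paper of its parent. Let $u$ be a vertex of the tree that is not an end. Paper $u$ does not receive reviewer $u$, since either $u$ is the root or that reviewer serves the parent of $u$.

Paper $u$ must therefore receive the reviewer of at least one out-neighbor if $u$ is a choice vertex, and of at least two if $u$ is a fork. Add one or two such out-neighbors, respectively, as its children. No vertex is added twice, because its reviewer serves at most one vertex paper. The result is a 2-run. ∎

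### 6.5 Proof of Lemma 2

**The code.** Put $\gamma=\eta/Q$, so that $q^\gamma=4$. The number of words in $[q]^L$ that agree with a given word in more than $\gamma L$ positions is at most
$$2^Lq^{(1-\gamma)L}=q^L/2^L.$$
Greedy selection thus finds, in time $2^{O(L)}$, a set of $2^L$ words that pairwise agree in at most $\gamma L$ positions. Index them by $x\in\{0,1\}^L$.

Identify the $L$ positions with $Z_a\times U_a$, and let $E_a(x,z)$ be block $z$ of the word indexed by $x$. For $x\ne x'$, call $z$ *bad* if the two blocks at $z$ are not far. There are at most $\gamma L/(M_a/Q)=\eta|Z_a|$ bad indices.

**The labels.** Choose the labels $\zeta_a(\omega)$ independently and uniformly from $Z_a$. Fix $x\ne x'$. Say that a leaf *fails* if its label is bad, and that an internal vertex fails if at least two of its children fail. The root fails exactly when some binary subtree has only bad labels.

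Let $\pi_i$ be the probability of failure at height $i$. Then $\pi_0\le\eta$ and $\pi_{i+1}\le b^2\pi_i^2$. Consequently,
$$b^2\pi_D\le(b^2\eta)^{2^D}=2^{-2L}.$$
The expected number of pairs $(x,x')$ for which the root fails is less than one.

Fix the labels one at a time, never increasing the conditional expectation of this number. The tree has $b^D=L^{O(1)}$ leaves. For each pair, the conditional failure probability can be computed exactly from the leaves upward, using rationals of $L^{O(1)}$ bits. The process takes time $2^{O(L)}$ and ends with labels for which no pair fails at the root. ∎

### 6.6 Proof of Lemma 3

We drop the subscript $a$. Points of $U$ have at least $t$ coordinates. For $u\in U$ and $\ell\in[t]$, let $u^{(\ell)}$ be $u$ with coordinate $\ell$ replaced by zero.

The sketch $\sigma=\mathrm{Sk}(x,p)$ is a table over $\mathbb Z_K$ with cells indexed by
$$[G]\times U\times\{0,\dots,Q-1\}\times[q].$$
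It has $GMQq=QqL/t$ cells, all initially zero. For every $z=(g,\ell)\in Z$ and every $u\in U$ with $u_\ell\ne0$, add $p(u)$ to the cell
$$\big(g,\ u^{(\ell)},\ u_\ell,\ E(x,z)(u)\big).$$
For $z=(g,\ell)$, define the reading $y=\mathrm{Rd}(p,\sigma,z,w)$ by
$$y(u)=\begin{cases}p(u)&\text{if }u_\ell=0,\\ \sigma\big(g,u^{(\ell)},u_\ell,w(u)\big)&\text{if }u_\ell\ne0.\end{cases}$$

Fix $x$ and $z=(g,\ell)$. Let $U^0=\{u\in U:u_\ell=0\}$, a set of size $M/Q$. Take $u\notin U^0$, and suppose that the pair $((g,\ell'),u')$ contributes to the cell read for $u$. Then $u'^{(\ell')}=u^{(\ell)}$ and $u'_{\ell'}=u_\ell$. There are two cases.

- If $\ell'=\ell$, then $u'=u$. This contribution occurs exactly when $w(u)=E(x,z)(u)$.
- If $\ell'\ne\ell$, comparing coordinate $\ell$ gives $u'_\ell=0$, so $u'\in U^0$.

It follows that
$$y(u)=\mathbb I\{w(u)=E(x,z)(u)\}\,p(u)+\xi_u\qquad(u\notin U^0), \tag{6}$$
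where $\xi_u$ is determined by $x$, $z$, $w$ and the restriction of $p$ to $U^0$.

**Part (i).** The reading displays $p$ on $U^0$, which determines every $\xi_u$. When $w=E(x,z)$, equation (6) then recovers the rest of $p$.

**Part (ii).** Fix $w$ far from $E(x,z)$. By (6), the reading depends only on the entries of $p$ in $U^0$ and at the positions where $w$ agrees with $E(x,z)$. These are at most $2M/Q$ entries. There are at most $q^M\le K^{M/Q}$ choices of $w$, so $|W(x,z)|\le K^{3M/Q}$. ∎

### 6.7 Proof of Corollary 1

**Part (a).** Such an algorithm returns fairness above $\kappa/\lambda$ in case (i) of Lemma 1, which is impossible in case (ii). Section 6.2 showed that distinguishing these cases is intractable.

**Part (b).** Take the instances with $\kappa=1$, and replace the values $0$, $1/\lambda$, $1$ by $v_{\min}$, $T/\lambda$, $v_{\max}$, respectively.

In case (i), the assignment of Section 6.4 gives each paper either $\lambda$ reviewers of value $T/\lambda$, or a total of at least $v_{\max}+(\lambda-1)v_{\min}\ge T$. The extra paper cannot exceed $T$, so $\Gamma^*=T$.

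In case (ii), every assignment leaves some paper with no reviewer of original value 1 and at most one of original value $1/\lambda$. That paper now receives at most $T/\lambda+(\lambda-1)v_{\min}$. This is at most the right side of (3) evaluated at $\Gamma^*=T$. An algorithm that exceeds (3) therefore distinguishes the two cases.

**Part (c).** On the instances of Theorem 1(b) with $\Gamma^*=1$, such an algorithm returns fairness above $1/\lambda$. ∎

## 7 Discussion

Unless $\mathrm{FPT}=\mathrm W[1]$, the worst-case guarantee of PeerReview4All is the best available in polynomial time for every fixed paper load. Better guarantees must use further properties of the similarities, as (1) and (3) do. Our hard instances are very large and highly structured, so they do not predict performance on real conference data.

Three questions remain open. First, we do not prove NP-hardness. For the closely related max-min degree arborescence problem, Li (2026) obtains a constant factor in expected quasi-polynomial time, which suggests that NP-hardness may fail for large $\lambda$. It may still hold for $\lambda=3$. Second, we do not know whether time $N^{O(\log\log N)}$ suffices to beat $1/\lambda$ for large $\lambda$. Third, the exact polynomial-time guarantee as a function of $\Gamma^*$ is undetermined above $v_{\max}+(\lambda-1)v_{\min}$.
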